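\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\vp}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ol}{\overline}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Arithmetic and geometric means of matrices]{Asymptotically exact reverse arithmetic--geometric mean inequalities for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_n$ be positive definite matrices with spectra in $[m,M]$, where $0<m<M$, and let $h:=M/m$. Let $A$ be their arithmetic mean and $G$ their Ando--Li--Mathias geometric mean. We show that the least constants for which $A\le CG$ and $A-G\le DI$ hold, for all $n$ and all matrix sizes, satisfy $C\sim h/\ln h$ and $M-D\sim\sqrt{2mM\ln h}$ as $h\to\infty$. Thus $C$ is asymptotically $e$ times Specht's constant for numbers, and is of smaller order than the Kantorovich constant. No concave, congruence-invariant extension of the geometric mean of commuting matrices does asymptotically better. Every such extension violates Specht's inequality for every $h>1$, given sufficiently many matrices of sufficiently large size. For the Karcher mean, the constant $C$ is larger by an unbounded factor. The main result is a lower bound on $v^*Gv$ in terms of $a=v^*Av$, for unit vectors $v$. It is exact up to an absolute constant factor, and asymptotically exact as $(M-a)/m\to\infty$.
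\end{abstract}

\maketitle

\section{Summary and discussion}

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be a tuple of positive definite complex $d\times d$ matrices, and let
\[
A_X:=\frac1n\sum_{i=1}^nX_i,\qquad H_X:=\Big(\frac1n\sum_{i=1}^nX_i^{-1}\Big)^{-1}.
\]
Inequalities between Hermitian matrices refer to the Loewner order, and a real number is identified with the corresponding multiple of the identity matrix. The symbols $\vee$ and $\wedge$ stand for the maximum and minimum of real numbers.

By a \emph{geometric mean} we understand any rule $\GG$ that assigns, for all $n$ and $d$, a positive definite $d\times d$ matrix $\GG(X)$ to each such tuple, in such a way that
\begin{enumerate}
\item[(G1)] $\GG(X)=(X_1\cdots X_n)^{1/n}$ if the $X_i$ commute;
\item[(G2)] $\GG\big((W^*X_iW)_i\big)=W^*\GG(X)W$ for all invertible $W$;
\item[(G3)] $\GG(X)$ is jointly concave in $X_1,\dots,X_n$.
\end{enumerate}
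These are three of the ten properties listed by Ando, Li and Mathias \cite{ALM}. Examples are the mean of Bini, Meini and Poloni \cite{BMP} and the Karcher, or least squares, mean $\Lambda$; see \cite{LL}.

The letter $G$ is reserved for the \emph{Ando--Li--Mathias mean}, constructed in \cite{ALM}. For two matrices,
\[
G(X_1,X_2):=X_1^{1/2}\big(X_1^{-1/2}X_2X_1^{-1/2}\big)^{1/2}X_1^{1/2}.
\]
For $n\ge3$, one replaces each $X_i$ by the mean $G$ of the other $n-1$ matrices and repeats this operation. All the components converge to the same limit, which is $G(X)$.

Fix real numbers $0<m<M$ and put $h:=M/m$. Let $C_\GG$ and $D_\GG$ be the least constants (possibly infinite) such that
\[
A_X\le C_\GG\,\GG(X)\quad\text{and}\quad A_X-\GG(X)\le D_\GG
\]
for all $n$, all $d$, and all $X$ with $m\le X_i\le M$. We prove that
\begin{equation}\label{eq:main}
C_G\sim\frac h{\ln h}\quad\text{and}\quad M-D_G\sim\sqrt{2mM\ln h}\qquad\text{as }h\to\infty,
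\end{equation}
and that neither relation can be improved by replacing $G$ with another geometric mean.

Both constants are determined by one function. For $a\in[m,M]$, let
\[
g_\GG(a):=\inf\big\{v^*\GG(X)v\colon\ m\le X_i\le M,\ |v|=1,\ v^*A_Xv=a\big\},
\]
where $n$ and $d$ are again unrestricted. Then
\begin{equation}\label{eq:CD}
C_\GG=\sup_{a\in[m,M]}\frac a{g_\GG(a)},\qquad D_\GG=\sup_{a\in[m,M]}\big(a-g_\GG(a)\big).
\end{equation}
Introduce also
\[
p:=\frac{a-m}{M-m},\qquad k:=\frac{M-a}m,\qquad
\gamma(a):=m+(a-m)\,\frac{\ln(1+k)}k,
\]
with $\gamma(M):=M$. For numbers ($d=1$), the infimum of the geometric mean, given that the arithmetic mean is $a$, is described by the curve $mh^p$. For matrices, this role passes to $\gamma(a)$.

Three propositions set the stage for the main result, Theorem~\ref{th:main}. The first of them describes an obstruction common to all geometric means. The proofs are collected in Section~\ref{proofs}.

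\begin{proposition}\label{prop:1}
Let $a\in(m,M)$ and $n\ge2$. There exist matrices $X_1,\dots,X_n$ of size $d=n+1$, each with spectrum $\{m,M\}$, and a unit vector $v$ with $v^*A_Xv=a$, such that
\begin{equation}\label{eq:star}
v^*\GG(X)v\le m+(a-m)\,\frac{n\big((1+k)^{1/n}-1\big)}k
\end{equation}
for every geometric mean $\GG$. Moreover,
\begin{equation}\label{eq:obstr}
g_\GG(a)\le\gamma(a)<mh^p.
\end{equation}
\end{proposition}

The second proposition concerns the bound from which this work started. For $X_i\ge m>0$, let
\[
V:=A_X-\Big(\frac1n\sum_{i=1}^n\sqrt{X_i}\Big)^2,\qquad
E:=\frac1n\sum_{i=1}^n\big(\sqrt{X_i}-\sqrt m\,\big)^2.
\]
Pinelis \cite{P} proved that $A_X-G(X)\le(2V)\vee E$ when $d=1$, and that this bound is exact in terms of $V$ and $E$. For matrices the bound fails, but its least linear majorant remains valid.

\begin{proposition}\label{prop:2}
\emph{(i)} For every geometric mean $\GG$ there are a tuple $X$ with $m\le X_i\le M$ and a unit vector $v$ such that
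\[
v^*\big(A_X-\GG(X)\big)v>(2v^*Vv)\vee(v^*Ev).
\]

\emph{(ii)} Whenever $X_i\ge m>0$ for all $i$, one has
\[
A_X-G(X)\le V+E.
\]
If real $\alpha$ and $\beta$ are such that $\alpha V+\beta E$ is also always an upper bound on $A_X-G(X)$, then always $\alpha V+\beta E\ge V+E$.
\end{proposition}

The third proposition shows that the first relation in \eqref{eq:main} does not follow from the ten properties in \cite{ALM}, all of which the Karcher mean has.

\begin{proposition}\label{prop:3}
For all sufficiently large $h$,
\[
C_\Lambda\ge\frac{h\ln\ln h}{8\ln h}.
\]
\end{proposition}

For the Ando--Li--Mathias mean, the obstruction in Proposition~\ref{prop:1} is asymptotically the only one.

\begin{theorem}\label{th:main}
For each $\vp>0$ there is a number $k_\vp$, depending only on $\vp$, such that for all $0<m<M$ and $a\in[m,M]$
\begin{equation}\label{eq:th}
(1-\vp)\,\gamma(a)\le g_G(a)\le\gamma(a)\qquad\text{if}\quad\frac{M-a}m\ge k_\vp.
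\end{equation}
Without the latter restriction, $c_0\,\gamma(a)\le g_G(a)\le\gamma(a)$ for some absolute constant $c_0>0$.
\end{theorem}

\begin{remark}
By \eqref{eq:obstr} and \eqref{eq:th}, if $k\ge k_\vp$, then $g_G(a)\ge(1-\vp)g_\GG(a)$ for every geometric mean $\GG$. In this sense $G$ is an asymptotically optimal geometric mean. The lower bounds in Theorem~\ref{th:main} hold for each $n$ and $d$, whereas their exactness is obtained by letting $n$ and $d$ grow. We do not determine the best constants for a fixed $h$ or a fixed $d\ge2$.
\end{remark}

For numbers, the best constant in the ratio inequality is that of Specht \cite{S},
\[
\Sp(h):=\max_{0\le p\le1}\frac{1+p(h-1)}{h^p}=\frac{(h-1)h^{1/(h-1)}}{e\ln h}\sim\frac h{e\ln h}.
\]
Tominaga \cite{T} showed that it also works for two operators, with arbitrary weights. For the mean $G$ of $n$ operators, a reverse inequality was obtained by Yamazaki \cite{Y1}. Fujii, Fujii, Nakamura, Pe\v cari\'c and Seo \cite{F} proved one with the Kantorovich constant $(h+1)^2/(4h)\sim h/4$, independently of $n$. Related reverse inequalities for $G$, $\Lambda$ and the power means can be found in \cite{HSW,LWC}. As far as we know, the Kantorovich constant has remained the best upper bound on $C_G$.

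That bound already holds for the harmonic mean. Indeed, since $1/x\le(m+M-x)/(mM)$ on $[m,M]$, one has $G(X)\ge H_X\ge mM(m+M-A_X)^{-1}$. So, by Jensen's inequality,
\begin{equation}\label{eq:harm}
g_G(a)\ge\frac M{1+k}.
\end{equation}
This gives the Kantorovich constant. It also gives $D_G\le(\sqrt M-\sqrt m)^2$, which is the matrix form of the bound of \cite{K} that was improved in \cite{P}. The following corollary describes how much can be gained over these two bounds.

\begin{corollary}\label{cor}
Relations \eqref{eq:main} hold. Moreover, every geometric mean $\GG$ satisfies $C_\GG>\Sp(h)$ for each $h>1$, and
\[
C_\GG\ge(1-o(1))\frac h{\ln h},\qquad D_\GG\ge M-(1+o(1))\sqrt{2mM\ln h}
\]
as $h\to\infty$, uniformly in $\GG$.
\end{corollary}

Thus, for the ratio, the unavoidable cost of noncommutativity is asymptotically the factor $e$. For the difference, the best constant for numbers is $M-(1+o(1))M\ln\ln h/\ln h$, so that even the order of the second term changes.

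In \cite{P}, the upper bound is reduced to two-point distributions with an atom at the left endpoint of the support. The analogous step in the proof of Theorem~\ref{th:main} is a reduction to rank-one perturbations of one fixed matrix. We then follow the perturbations through the recursion defining $G$, from small subtuples to large ones, and show that the accumulated loss is negligible. The main tools at each level are a dilation to commuting matrices, which is Naimark's classical construction, and an averaging over subtuples.

\section{Proofs}\label{proofs}

By (G2), every geometric mean is homogeneous of degree one. So we assume throughout that $m=1$ and $M=h$. Then $k=(h-1)(1-p)$ and, for $p<1$,
\begin{equation}\label{eq:gamma}
\gamma(a)=1+\frac p{1-p}\ln(1+k).
\end{equation}

Besides (G1)--(G3), we use the following properties of $G$ from \cite{ALM}. It is symmetric and nondecreasing in each argument, and
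\[
G\big((t_iX_i)_i\big)=(t_1\cdots t_n)^{1/n}G(X),\quad G\big((X_i^{-1})_i\big)=G(X)^{-1},\quad H_X\le G(X)\le A_X
\]
for all positive $t_1,\dots,t_n$. Also, for any injective, possibly rectangular, matrix $W$,
\begin{equation}\label{eq:compr}
W^*G(X)W\le G\big((W^*X_iW)_i\big).
\end{equation}
For $n=2$ this is Ando's inequality \cite{A}. For larger $n$ it follows by induction and monotonicity, applied at each step of the iteration that defines $G$.

For nonempty $S\subseteq\{1,\dots,n\}$, write $G_S:=G\big((X_i)_{i\in S}\big)$, with $G_{\{i\}}:=X_i$. By the construction of $G$,
\begin{equation}\label{eq:rec}
G_S=G\big((G_{S\setminus\{i\}})_{i\in S}\big)\quad\text{if }|S|\ge2.
\end{equation}
Hence $G_S^{-1}$ is at most the average of the matrices $G_{S\setminus\{i\}}^{-1}$ over $i\in S$. Iterating this gives
\begin{equation}\label{eq:sub}
G(X)^{-1}\le\binom ns^{-1}\sum_{|S|=s}G_S^{-1}\quad\text{for }1\le s\le n.
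\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $e_0,\dots,e_n$ be the standard basis of $\mathbb C^{n+1}$, and put
\[
v:=e_0,\qquad u_i:=\sqrt p\,e_0+\sqrt{1-p}\,e_i,\qquad X_i:=1+(h-1)u_iu_i^*.
\]
Then $X_i$ has spectrum $\{1,h\}$ and $v^*X_iv=a$. With $f:=e_1+\dots+e_n$, define $B$ by
\[
B^{-1}:=1-(1-\eta)e_0e_0^*-\frac{\eta p}{1-p}\,ff^*,
\]
where $\eta>0$ is so small that $0<B^{-1}\le1$. One checks directly that $u_i^*B^{-1}u_l$ equals $1-p$ if $i=l$ and $0$ otherwise. So the vectors $f_i:=B^{-1/2}u_i/\sqrt{1-p}$ are orthonormal, and
\[
X_i+B-1=B^{1/2}(1+kf_if_i^*)B^{1/2}.
\]
By (G1) and (G2),
\[
\GG\big((X_i+B-1)_i\big)=B+\frac{(1+k)^{1/n}-1}{1-p}\sum_{i=1}^nu_iu_i^*.
\]

Concavity, homogeneity and (G1) give $\GG\big((X_i+Z)_i\big)\ge\GG(X)+Z$ for $Z>0$. This extends to $Z\ge0$, because a concave function on an open convex set is continuous. Taking $Z=B-1$, we get
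\[
\GG(X)\le1+\frac{(1+k)^{1/n}-1}{1-p}\sum_{i=1}^nu_iu_i^*.
\]
Since $|v^*u_i|^2=p$ and $p/(1-p)=(a-1)/k$, this yields \eqref{eq:star}. Letting $n\to\infty$ gives $g_\GG(a)\le\gamma(a)$.

Finally, fix $p\in(0,1)$ and regard $\gamma(a)$ and $h^p$ as functions of $h$. Both equal $1$ at $h=1$. By \eqref{eq:gamma}, their derivatives are $p/(p+(1-p)h)$ and $p/h^{1-p}$. The former is strictly smaller for $h>1$, by the arithmetic--geometric mean inequality. This proves \eqref{eq:obstr}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Put $Y:=\frac1n\sum_i\sqrt{X_i}$, so that $V=A_X-Y^2$ and $E=A_X-2Y+1$.

(i) Take the example in Proposition~\ref{prop:1} with $p=1/2$. Then $v^*Ev=\frac12(\sqrt h-1)^2=a-\sqrt h$ and
\[
2v^*Vv\le2\big(a-(v^*Yv)^2\big)=a-\sqrt h.
\]
On the other hand, $v^*\GG(X)v<\sqrt h$ for large $n$, by \eqref{eq:star} and \eqref{eq:obstr}.

(ii) We first check a matrix form of Henrici's inequality:
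\begin{equation}\label{eq:hen}
(G(X)+1)^{-1}\le K:=\frac1n\sum_{i=1}^n(X_i+1)^{-1}.
\end{equation}
For $n=2$, let $Z(t):=X_1^{1/2}(X_1^{-1/2}X_2X_1^{-1/2})^tX_1^{1/2}$ and $R(t):=(Z(t)+1)^{-1}$, for $t\in[0,1]$. Then $Z\ge1$ and $Z''=Z'Z^{-1}Z'$. Hence
\[
R''=RZ'(2R-Z^{-1})Z'R\ge0,
\]
and so $R(1/2)\le(R(0)+R(1))/2$, which is \eqref{eq:hen}. For $n\ge3$, by induction, no step of the iteration defining $G$ increases the average $K$. In the limit we get \eqref{eq:hen}.

Next, each summand on the right-hand side of the identity
\[
\begin{pmatrix}A_X+1+K^{-1}&Y+1\\ Y+1&1\end{pmatrix}
=\begin{pmatrix}K^{-1}&1\\1&K\end{pmatrix}
+\frac1n\sum_{i=1}^n\begin{pmatrix}X_i+1&\sqrt{X_i}\\ \sqrt{X_i}&X_i(X_i+1)^{-1}\end{pmatrix}
\]
is positive semidefinite. Taking the Schur complement and using \eqref{eq:hen}, we obtain
\[
(Y+1)^2\le A_X+1+K^{-1}\le A_X+G(X)+2.
\]
This is the inequality $A_X-G(X)\le V+E$.

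Suppose now that $\alpha V+\beta E$ is always an upper bound. By \cite[Theorem~1]{P}, for any real $E>V>0$, the supremum of the difference between the two means over two-point distributions with these values of $V$ and $E$ is $(2V)\vee E$. Such distributions can be approximated by ones with positive values and rational probabilities. Thus $\alpha V+\beta E\ge(2V)\vee E$ for all real $E>V>0$, whence $\beta\ge1$ and $\alpha+\beta\ge2$. For matrices, $V\ge0$ and $E-V=(Y-1)^2\ge0$. Therefore
\[
\alpha V+\beta E-(V+E)=(\beta-1)(E-V)+(\alpha+\beta-2)V\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}]
A theorem of Yamazaki \cite{Y2} states that $\sum_i\ln X_i\le0$ implies $\Lambda(X)\le1$. So, by (G2), $\sum_i\ln(Z^{-1/2}X_iZ^{-1/2})\le0$ implies $\Lambda(X)\le Z$, for any $Z>0$.

Choose $N$ so that $y:=h^{1/N}\le3/2$. In $\mathbb C^{N+1}$, let $X$ consist of $2N$ identity matrices and the $2N$ matrices $1+(h-1)uu^*$ with $u=(e_0\pm e_i)/\sqrt2$, $1\le i\le N$. Put $z:=2\ln h/\ln\ln h$ and $Z:=\diag(z,y,\dots,y)$. For large $h$ we have $Z\ge1$ and $z\ln z\ge y\ln h$.

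Let $w$ be the unit vector in the direction of $Z^{-1/2}u$. Then $|e_0^*w|^2\le y/z$ and
\[
Z^{-1/2}\big(1+(h-1)uu^*\big)Z^{-1/2}\le1+(h-1)ww^*.
\]
Since $\ln$ is operator monotone, the logarithm of the left-hand side is at most $(\ln h)ww^*$. On summation the off-diagonal entries of the matrices $ww^*$ cancel, and so
\[
\sum_i\ln(Z^{-1/2}X_iZ^{-1/2})\le(\ln h)\diag(2Ny/z,2,\dots,2)-2N\ln Z\le0.
\]
Thus $e_0^*\Lambda(X)e_0\le z$, while $e_0^*A_Xe_0\ge h/4$. Hence $C_\Lambda\ge h/(4z)$.
\end{proof}

Theorem~\ref{th:main} requires three lemmas and one more definition. For $n\ge2$ and $\la>0$, put $q:=1-e^{-\la}$. Let $\kappa_n(\la)$ be the least $\kappa\ge0$ such that
\[
G\big((1-z_iz_i^*)_{i=1}^n\big)\ge1-\frac\kappa n\sum_{i=1}^nz_iz_i^*
\]
for all $d$ and all vectors $z_1,\dots,z_n\in\mathbb C^d$ satisfying
\begin{equation}\label{eq:z}
|z_i|^2\le q\ \text{ for all }i,\qquad\sum_{i=1}^nz_iz_i^*\le1.
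\end{equation}
For mutually orthogonal $z_i$, the value $\kappa=\la/q$ would suffice. Lemma~\ref{lem:2} shows that little is lost without orthogonality.

\begin{lemma}\label{lem:1}
Let $B>0$, $Q_1,\dots,Q_s\ge0$ and $\sigma\in(0,1)$ be such that $Q:=\sum_iQ_i\le\sigma B$. Then
\[
G\big((B-Q_i)_{i=1}^s\big)\ge B-\frac{1-(1-\sigma)^{1/s}}\sigma\,Q.
\]
\end{lemma}

\begin{lemma}\label{lem:2}\
\begin{enumerate}
\item[(a)] $\kappa_n(\la)\le e^\la$.
\item[(b)] There is an absolute constant $\la_0\ge2$ such that $\kappa_n(\la)\le\la+3\ln\la$ whenever $\la\ge\la_0$ and $n\ge\la^2$.
\item[(c)] For each $\la_1>0$,
\[
\limsup_{n\to\infty}\ \sup_{0<\la\le\la_1}\big(\kappa_n(\la)-\la/q\big)\le0.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:3}
For each $\vp\in(0,1)$ there is $L_\vp>0$, depending only on $\vp$, with the following property. Let $1\le j\le n$, $L\ge L_\vp$ and $B>0$, and let $w_1,\dots,w_n$ be vectors with $w_iw_i^*\le B$. Suppose that a tuple $X$ and real numbers $\tau_S$ satisfy
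\[
G_S\ge e^{-\tau_S}\Big(B+(e^{L/j}-1)\sum_{i\in S}w_iw_i^*\Big)\quad\text{for all $S$ with }|S|=j.
\]
Then, with $\ol\tau$ denoting the average of these numbers $\tau_S$,
\[
G(X)\ge e^{-\ol\tau}\Big(B+(1-\vp)\frac Ln\sum_{i=1}^nw_iw_i^*\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Let $W$ be the block column with blocks
\[
(Q_1/\sigma)^{1/2},\ \dots,\ (Q_s/\sigma)^{1/2},\ (B-Q/\sigma)^{1/2},
\]
and let $\Pi_i$ be the orthogonal projection onto the $i$th block. Then $W^*W=B$ and $W^*(1-\sigma\Pi_i)W=B-Q_i$. The matrices $1-\sigma\Pi_i$, $1\le i\le s$, commute, and their geometric mean is $1-\big(1-(1-\sigma)^{1/s}\big)\sum_{i=1}^s\Pi_i$. It remains to apply \eqref{eq:compr}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
Take vectors as in \eqref{eq:z}. Put $Q_i:=z_iz_i^*$, $X_i:=1-Q_i$ and $Q_S:=\sum_{i\in S}Q_i$. Since $X_i^{-1}\le1+e^\la Q_i$, comparison with the harmonic mean gives
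\begin{equation}\label{eq:crude}
G_S^{-1}\le1+\frac{e^\la}{|S|}\,Q_S.
\end{equation}
Taking $S=\{1,\dots,n\}$ and using $1/(1+x)\ge1-x$, we get (a).

Two observations will be used for (b) and (c). First, since $0\le Q_S\le1$, for $0\le\mu<s$ we have
\begin{equation}\label{eq:inv}
G_S\ge1-\frac\mu s\,Q_S\quad\Longrightarrow\quad G_S^{-1}\le1+\frac1s\cdot\frac\mu{1-\mu/s}\,Q_S.
\end{equation}
Second, suppose that $G_S^{-1}\le1+\theta_SQ_S/s$ for all $S$ with $|S|=s$, where $\theta_S\ge0$. Let $\ol\theta_i$ be the average of $\theta_S$ over those of these sets that contain $i$. Then \eqref{eq:sub} gives $G(X)^{-1}\le1+\frac1n\sum_i\ol\theta_iQ_i$, and hence
\begin{equation}\label{eq:avg}
G(X)\ge1-\frac1n\sum_{i=1}^n\ol\theta_iQ_i.
\end{equation}

(b) Let $s:=\lceil\la^2\rceil\le n$ and $|S|=s$. The function $\varphi(x):=(1+q)x/(1+x)$ is operator monotone on $[0,\infty)$, and $\varphi(x)\ge x$ on $[0,q]$. So $Q_i\le\varphi(Q_i)\le\varphi(Q_S)$ for $i\in S$. Therefore
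\[
X_i\ge B-\Big(1-\frac1s\Big)Q_i,\quad\text{where}\quad B:=1-\frac1s\,\varphi(Q_S).
\]
Here $B\ge1-2Q_S/s$, and also
\[
B\ge b:=1-\frac{\varphi(1)}s=1-\frac1s+\frac{e^{-\la}}{2s}.
\]
Apply Lemma~\ref{lem:1} to the matrices $(1-1/s)Q_i$, $i\in S$, with $\sigma:=(1-1/s)/b$. Since $b\le1$, we have $1-\sigma\ge e^{-\la}/(2s)$. Using also the inequality $1-x^{1/s}\le-(\ln x)/s$, we get
\[
G_S\ge B-b\big(1-(1-\sigma)^{1/s}\big)Q_S\ge1-\frac\mu s\,Q_S,\qquad\mu:=2+\la+\ln(2s).
\]
For large $\la$ one has $\mu<s$. Then \eqref{eq:inv} and \eqref{eq:avg} give
\[
\kappa_n(\la)\le\frac\mu{1-\mu/s}=\la+2\ln\la+O(1),
\]
which proves (b).

(c) The function $\psi(\sigma):=-\sigma^{-1}\ln(1-\sigma)$, with $\psi(0):=1$, is continuous and increasing on $[0,1)$, and $\psi(q)=\la/q$. Fix $\eta\in(0,e^{-\la_1})$ and an integer $s>\psi(1-e^{-\la_1}+\eta)$. Let $n>s$ and $\la\le\la_1$.

Call distinct indices $i$ and $l$ \emph{linked} if $|z_i^*z_l|>\eta/s$. By \eqref{eq:z}, $\sum_l|z_i^*z_l|^2\le|z_i|^2\le1$, so each index is linked with at most $s^2/\eta^2$ others. Hence, for each $i$, among the $s$-element sets containing $i$, the fraction of those that contain a linked pair is at most $s^4/(\eta^2(n-2))$. For such sets we use \eqref{eq:crude}.

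If $S$ contains no linked pair, then the Gram matrix of $(z_i)_{i\in S}$ has norm at most $q+\eta$. So $Q_S\le q+\eta$, and Lemma~\ref{lem:1} gives $G_S\ge1-\psi(q+\eta)Q_S/s$. By \eqref{eq:inv} and \eqref{eq:avg},
\[
\kappa_n(\la)\le\frac{\psi(q+\eta)}{1-\psi(q+\eta)/s}+\frac{e^{\la_1}s^4}{\eta^2(n-2)}.
\]
Let $n\to\infty$, then $s\to\infty$, and then $\eta\downarrow0$. Each of these limits is uniform in $\la\in(0,\la_1]$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
By (G2) we may assume that $B=1$, so that $|w_i|\le1$.

\emph{Step 1: the recursion.} Define numbers $L=\ell_j\ge\ell_{j+1}\ge\dots>0$ as follows. Given $\ell_{r-1}$, where $r>j$, put
\begin{gather*}
\la:=\frac{\ell_{r-1}}{r-1},\qquad\delta:=e^\la-1,\qquad q:=\frac\delta{1+\delta}=1-e^{-\la},\qquad\sigma:=\frac{r\delta}{1+r\delta},\\
c:=\frac{1-(1-\sigma)^{1/r}}\sigma\wedge\frac{\kappa_r(\la)}r,\qquad
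\ell_r:=\ell_{r-1}\wedge\big[r\ln\big(1+(1-c)\delta\big)\big].
\end{gather*}
Since $r\ge2$, we have $c<1$, and so $\ell_r>0$. For $|S|>j$, let $\tau_S$ be the average of $\tau_{S'}$ over the $j$-element subsets $S'$ of $S$. We claim that
\begin{equation}\label{eq:ind}
G_S\ge e^{-\tau_S}\Big(1+(e^{\ell_r/r}-1)\sum_{i\in S}w_iw_i^*\Big)\quad\text{if }|S|=r\ge j.
\end{equation}
For $r=j$ this is the hypothesis. Suppose it holds for $r-1$. Take $S$ with $|S|=r$ and put $T:=1+\delta\sum_{i\in S}w_iw_i^*$. The average of $\tau_{S\setminus\{i\}}$ over $i\in S$ is $\tau_S$. So \eqref{eq:rec}, monotonicity and joint homogeneity give
\[
G_S\ge e^{-\tau_S}\,G\big((T-\delta w_iw_i^*)_{i\in S}\big).
\]
Let $z_i:=\sqrt\delta\,T^{-1/2}w_i$. From $1+\delta w_iw_i^*\le T\le1+r\delta$ we get
\[
|z_i|^2\le\frac{\delta|w_i|^2}{1+\delta|w_i|^2}\le q,\qquad\sum_{i\in S}z_iz_i^*=1-T^{-1}\le\sigma.
\]
By Lemma~\ref{lem:1} and the definition of $\kappa_r(\la)$, the mean $G$ of the matrices $1-z_iz_i^*$, $i\in S$, is at least $1-c\sum_{i\in S}z_iz_i^*$. Thus, by (G2),
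\[
G\big((T-\delta w_iw_i^*)_{i\in S}\big)\ge1+(1-c)\delta\sum_{i\in S}w_iw_i^*.
\]
Since $(1-c)\delta\ge e^{\ell_r/r}-1$, this proves \eqref{eq:ind}.

\emph{Step 2: the total loss.} Put $\rho_r:=\ell_{r-1}-\ell_r$. As $e^{\ell_n/n}-1\ge\ell_n/n$, it remains to show that
\begin{equation}\label{eq:loss}
\sum_{r>j}\rho_r=o(L)\quad\text{as $L\to\infty$, uniformly in $j$.}
\end{equation}
In the notation of the $r$th step, $1+(1-c)\delta=e^\la(1-qc)$. Hence
\[
\rho_r=0\vee\big(-\la-r\ln(1-qc)\big).
\]
Also, $\la\le L/(r-1)\le2L/r$.

Since $q\le\sigma$, we have $1-qc\ge(1-\sigma)^{1/r}=(1+r\delta)^{-1/r}\ge(re^\la)^{-1/r}$. Thus $\rho_r\le\ln r$, and the indices $r\le L^{3/4}$ contribute at most $L^{3/4}\ln L$ to the sum in \eqref{eq:loss}.

Now let $r>L^{3/4}$, so that $\la\le2L^{1/4}$, and write $\kappa:=\kappa_r(\la)$. For large $L$ we have $r\ge\la^2$. Then parts (a) and (b) of Lemma~\ref{lem:2} give $\kappa\le e^{\la_0}\vee(4\la)\le r/2$, again for large $L$. Since $-\ln(1-x)\le x+x^2$ on $[0,1/2]$,
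\begin{equation}\label{eq:rho}
\rho_r\le\big[0\vee(q\kappa-\la)\big]+\frac{(q\kappa)^2}r.
\end{equation}
By the same parts of Lemma~\ref{lem:2}, $q\kappa\le e^\la-1$ if $\la\le\la_0$, and $q\kappa\le\la+3\ln\la$ if $\la\ge\la_0$. So, for an absolute constant $C_1$,
\[
\rho_r\le C_1\big(\la^2\wedge\sqrt\la\,\big)\le C_1\Big(\frac{4L^2}{r^2}\wedge\sqrt{\frac{2L}r}\,\Big).
\]

Fix $\theta\in(0,1)$. By the last display, for large $L$ the indices with $L^{3/4}<r\le\theta L$ contribute at most $2C_1\sqrt{2\theta}\,L$, and those with $r>L/\theta$ contribute at most $8C_1\theta L$. For the remaining indices, $\theta L<r\le L/\theta$, we have $\la\le2/\theta$. By \eqref{eq:rho} and Lemma~\ref{lem:2}(c), on this range $\rho_r\to0$ as $L\to\infty$, uniformly in $r$ and $j$. So these indices contribute $o(L)$. Since $\theta$ is arbitrary, \eqref{eq:loss} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
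The inequality $g_G(a)\le\gamma(a)$ is part of Proposition~\ref{prop:1} for $a\in(1,h)$. At the endpoints it follows by taking all $X_i$ equal to $a$.

Suppose that the lower bound in \eqref{eq:th} has been proved. For $k<k_{1/2}$, inequality \eqref{eq:harm} and the bound $\gamma(a)\le h$ give $g_G(a)\ge\gamma(a)/(1+k_{1/2})$. So the last assertion of the theorem follows as well.

It remains to prove the lower bound in \eqref{eq:th}. Take $\vp\in(0,1/2)$, a tuple $X$ with $1\le X_i\le h$, and a unit vector $v$ with $v^*A_Xv=a$. Assume that $k\ge1$. Since $G(X)\ge1=\gamma(1)$, we may also assume that $p>0$. Put
\[
P_i:=\frac{X_i-1}{h-1},\quad\ol P:=\frac1n\sum_iP_i,\quad x_i:=P_iv,\quad\ol x:=\ol Pv,\quad\nu:=p(1-p).
\]
Then $0\le P_i\le1$, $v^*\ol x=p$, $|\ol x|\ge p$, and $p/h\le\nu/k\le\nu$.

\emph{Step 1: three averages.} Since $P_i^2\le P_i$ and $P_i^2X_i^{-1}\le P_i/h$,
\begin{equation}\label{eq:av1}
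\frac1n\sum_i|x_i-\ol x|^2\le p-|\ol x|^2\le\nu,\qquad
\frac1n\sum_ix_i^*X_i^{-1}x_i\le\frac\nu k.
\end{equation}
By the convexity of $1/x$, we have $H_X^{-1}\le1-\ol P+\ol P/h\le1$. Hence
\[
\ol x^{\,*}H_X^{-1}\ol x\le v^*\big(\ol P-\ol P^{\,2}\big)v+p/h\le2\nu.
\]
Together with \eqref{eq:av1}, this gives
\[
\frac1{n^2}\sum_{i,l}x_i^*X_l^{-1}x_i=\ol x^{\,*}H_X^{-1}\ol x+\frac1n\sum_i(x_i-\ol x)^*H_X^{-1}(x_i-\ol x)\le3\nu.
\]
Since $n\ge2$, it follows that
\begin{equation}\label{eq:av2}
\frac1{n(n-1)}\sum_{i\ne l}x_i^*X_l^{-1}x_i\le6\nu.
\end{equation}

\emph{Step 2: small random subtuples.} Let $j:=n\wedge\lceil\vp^{-2}\rceil$. Draw $i_1,\dots,i_j$ from $\{1,\dots,n\}$ uniformly without replacement, and put $S:=\{i_1,\dots,i_j\}$. Apply \eqref{eq:compr} to the matrices $X_l^{-1}$, $l\in S$, with a single column as $W$. This shows that
\[
x^*G_S^{-1}x\le\prod_{l\in S}\big(x^*X_l^{-1}x\big)^{1/j}\quad\text{for every vector }x.
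\]
So H\"older's inequality, \eqref{eq:av1} and \eqref{eq:av2} give
\begin{equation}\label{eq:key}
\E x_{i_1}^*G_S^{-1}x_{i_1}\le(\nu/k)^{1/j}(6\nu)^{1-1/j}\le6\nu k^{-1/j}.
\end{equation}
By symmetry, the same bound holds for $i_2,\dots,i_j$.

Let $\ol x_S:=\frac1j\sum_{i\in S}x_i$. By \eqref{eq:av1}, $\E|\ol x_S-\ol x|^2\le\nu/j$, and this expectation is $0$ if $j=n$. In either case it is at most $\vp^2\nu$. Using $G_S\ge1$, the convexity of the form $x\mapsto x^*G_S^{-1}x$, and \eqref{eq:key}, we get
\begin{equation}\label{eq:key2}
\E\ol x^{\,*}G_S^{-1}\ol x\le2\E|\ol x-\ol x_S|^2+2\E\ol x_S^{\,*}G_S^{-1}\ol x_S\le2\vp^2\nu+12\nu k^{-1/j}.
\end{equation}

\emph{Step 3: application of Lemma~\ref{lem:3}.} Put
\[
B:=1+\frac{\ol x\,\ol x^{\,*}}{\vp\nu},\qquad\beta_i:=|x_i-\ol x|^2+\vp\nu,\qquad w_i:=\frac{x_i}{\sqrt{\beta_i}},\qquad L:=(1-\vp)\ln k.
\]
For every vector $y$, by the Cauchy--Schwarz inequality,
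\[
|x_i^*y|^2\le\big(|x_i-\ol x|\,|y|+|\ol x^{\,*}y|\big)^2\le\beta_i\,y^*By.
\]
That is, $w_iw_i^*\le B$. For $|S|=j$, let
\[
T_S:=B+(e^{L/j}-1)\sum_{i\in S}w_iw_i^*,\qquad\tau_S:=\tr\big(G_S^{-1}(T_S-1)\big).
\]
Since $T_S-1\ge0$, we have $T_S-1\le\tau_SG_S$. Also $1\le G_S$. Thus $T_S\le(1+\tau_S)G_S$, and so $G_S\ge e^{-\tau_S}T_S$.

By \eqref{eq:key}, \eqref{eq:key2} and the inequality $\beta_i\ge\vp\nu$,
\[
\ol\tau=\E\tau_S\le2\vp+\frac{12k^{-1/j}+6jk^{-\vp/j}}\vp.
\]
Recall that $j\le\lceil\vp^{-2}\rceil$. So, once $k$ exceeds a number depending only on $\vp$, we have both $\ol\tau\le3\vp$ and $L\ge L_\vp$. Lemma~\ref{lem:3} then yields
\[
v^*G(X)v\ge e^{-3\vp}\Big(1+(1-\vp)^2(\ln k)\,\frac1n\sum_i\frac{(v^*x_i)^2}{\beta_i}\Big).
\]
The nonnegative numbers $v^*x_i$ have average $p$. By \eqref{eq:av1}, the $\beta_i$ have average at most $(1+\vp)\nu$. So, by the Cauchy--Schwarz inequality, the average in the last display is at least $p^2/((1+\vp)\nu)$. Therefore
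\[
v^*G(X)v\ge e^{-3\vp}\Big(1+\frac{(1-\vp)^2}{1+\vp}\,\frac p{1-p}\,\ln k\Big).
\]
Compare this with \eqref{eq:gamma}. Since $\ln k\sim\ln(1+k)$ as $k\to\infty$ and $\vp$ is arbitrary, the lower bound in \eqref{eq:th} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The maximum defining $\Sp(h)$ is attained at some $p\in(0,1)$. So $C_\GG>\Sp(h)$, by \eqref{eq:CD} and \eqref{eq:obstr}.

Next we check that, as $h\to\infty$,
\begin{equation}\label{eq:asy}
\max_a\frac a{\gamma(a)}\sim\frac h{\ln h},\qquad\min_a\big(h-a+\gamma(a)\big)\sim\sqrt{2h\ln h}.
\end{equation}
Since $k^{-1}\ln(1+k)$ decreases in $k$ and is at most $1$, we have $\gamma(a)\ge a(\ln h)/(h-1)$. On the other hand, for $p=(\ln h)^{-1/2}$ we have $a\sim ph$ and $\gamma(a)\sim p\ln h$. This gives the first relation in \eqref{eq:asy}. For the second, write
\[
h-a+\gamma(a)=k+1+(h-1-k)\,\frac{\ln(1+k)}k.
\]
If $k\le\sqrt h$ or $k\ge\sqrt h\ln h$, this is at least $(\frac12-o(1))\sqrt h\ln h$. Between these values it equals $(1+o(1))\big(k+\frac{h\ln h}{2k}\big)$, uniformly in $k$. The minimum of $k+\frac{h\ln h}{2k}$ is $\sqrt{2h\ln h}$, and for large $h$ it is attained in that range. This proves \eqref{eq:asy}.

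The lower bounds on $C_\GG$ and $D_\GG$ now follow from \eqref{eq:CD}, \eqref{eq:obstr} and \eqref{eq:asy}. For the matching upper bounds on $C_G$ and $D_G$, fix $\vp\in(0,1)$. If $k\ge k_\vp$, then by Theorem~\ref{th:main}
\[
\frac a{g_G(a)}\le\frac a{(1-\vp)\gamma(a)},\qquad h-a+g_G(a)\ge(1-\vp)\big(h-a+\gamma(a)\big).
\]
If $k<k_\vp$, then \eqref{eq:harm} gives $a/g_G(a)\le1+k_\vp$ and $h-a+g_G(a)\ge h/(1+k_\vp)$. Letting $h\to\infty$ and then $\vp\downarrow0$, we obtain \eqref{eq:main}.
\end{proof}

\end{document}
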